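# Exponential Bounds on the Largest Robust Instability Radius for Oscillatory Networks of First Order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how large the robust instability radius (RIR) can be for a network of $n$ identical first order lags under independent stable multiplicative perturbations. We consider purely oscillatory networks, which have no real unstable pole at any coupling strength under any perturbation of norm less than one. The negative feedback ring belongs to this class, and its RIR is at most $\cos(\pi/n)$. The known small gain lower bounds do not exceed this value anywhere in the class. We show that the ring is nevertheless far from optimal for large $n$: for $n\ge729$, the supremum of the RIR over the class lies between $1-e^{-n/552}$ and $1-1.8^{-n}$. The lower bound comes from an explicit ring of groups of agents coupled by a Cauchy matrix. Finally, we show that the supremum is still at least $1-e^{-\sqrt n/29}$ when every feedback loop is required to be negative.

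## 1. Introduction

Biological oscillators such as the Repressilator [3] rely on an unstable equilibrium, and unmodeled dynamics may stop the oscillation by stabilizing it. The robust instability radius (RIR) measures the margin against this event. It is the infimum of the $H_\infty$ norms of the stable perturbations that stabilize the linearized system.

Hara, Iwasaki and Hori [7] formulated the problem for multi-agent systems. They found that a small gain bound gives the exact RIR for a ring of an odd number $n$ of first order lags. This bound tends to $\cos(\pi/n)$ as the coupling strength grows. Later work gave conditions for exactness of the small gain bound in single loops [10], bounds for general networks [8], and exact values for certain higher order rings and low rank networks [9]. In all of these works the network is given.

Our question is "*How much more robust than the ring can an oscillator made of the same $n$ agents be?*" The word oscillator matters here. A single agent that activates itself with gain $\mu>1$ has RIR $1-1/\mu$, but its unstable pole is real. We therefore consider *purely oscillatory* networks, in which no choice of positive agent gains creates a real unstable pole. They include all networks without a positive feedback loop, a standard condition for excluding multiple equilibria [14].

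There is a good reason to expect the ring to be optimal. By a theorem of Kellogg [13], no nonzero eigenvalue of a purely oscillatory network makes an angle smaller than $\pi/n$ with the positive real axis, and the ring attains this angle. As a result, the small gain lower bounds of [7, 8, 9] never exceed $\cos(\pi/n)$ in this class.

The main contribution of this paper is to show that this expectation is false and to find the correct order. If $\rho_{\rm osc}(n)$ is the supremum of the RIR over the class, then
$$
1.8^{-n}\le 1-\rho_{\rm osc}(n)\le e^{-n/552}\qquad(n\ge729).
$$
Thus an RIR of $1-\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ agents, whereas a ring requires $\Theta(\varepsilon^{-1/2})$. The constants are not optimized, and our estimates improve on the ring only for networks of several thousand agents or more.

The lower bound rests on two facts. First, Landau's theorem shows that a loop gain of a stabilized network can pass from large to small modulus only slowly along the positive real axis. Second, a Cauchy coupling keeps the loop gains far apart under every perturbation of norm less than one. They must therefore pass one at a time, and the costs multiply. The use of omitted values as an obstruction to stabilization is known from simultaneous stabilization [2]. The upper bound is obtained by composing first order perturbations of the type used in [7].

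Section 2 formulates the problem, and Section 3 proves the upper bound. Section 4 constructs the network and proves the lower bound. Section 5 combines the two and treats networks with only negative loops. Section 6 concludes the paper.

We use the following notation. $\mathbf{RH}_\infty$ is the set of real rational functions that are proper and stable, $\mathbb C_+$ is the open right half plane, and $j=\sqrt{-1}$. The closed disc whose diameter is the real interval $[a,b]$ is $D[a,b]$, and $x_+:=\max(x,0)$. For square matrices $F_1,\dots,F_d$, the matrix ${\rm cyc}(F_1,\dots,F_d)$ has $F_l$ in block position $(l,l+1)$, with indices modulo $d$, and zeros elsewhere. It satisfies
$$
\det\big(zI-{\rm cyc}(F_1,\dots,F_d)\big)=\det(z^dI-F_1\cdots F_d).\tag{1}
$$

## 2. Robust Instability for Oscillatory Networks

### 2.1 Problem formulation

Consider $n$ agents $(1+\delta_i(s))h(s)$ with $\delta_i\in\mathbf{RH}_\infty$, connected through a matrix $A\in\mathbb R^{n\times n}$. The nominal agent is a first order lag $K/(\tau s+1)$ with $K,\tau>0$. After scaling time and absorbing $K$ into $A$, we may assume
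$$
h(s)=\frac1{s+1}.
$$
Let $\Delta:={\rm diag}(\delta_1,\dots,\delta_n)$ and $X:=I+\Delta$. The network is stable if
$$
\det\big(I-h(s)X(s)A\big)=0\tag{2}
$$
has no root with $\Re s\ge0$. As in [7], the RIR $\rho_*(A)$ is the infimum of $\|\Delta\|_{H_\infty}$ over all stabilizing $\Delta$, and $\rho_h(A)$ is the same infimum over $\Delta=\delta I$. A constant reduction of the gain shows that
$$
\rho_*(A)\le\rho_h(A)\le(1-1/\|A\|)_+<1.\tag{3}
$$

We call $A$ *purely oscillatory*, and write $A\in\mathcal P_n$, if every principal minor of $-A$ is nonnegative. The name is justified as follows.

**Proposition 1.** *$A\in\mathcal P_n$ if and only if, for every $\mu>0$ and every $\Delta$ with $\|\Delta\|_{H_\infty}<1$, equation (2) for the network $\mu A$ has no real root $s\ge0$.*

*Proof.* For $Y={\rm diag}(y_1,\dots,y_n)$ we have
$$
\det(I-YA)=\sum_{S\subseteq\{1,\dots,n\}}\det(-A_S)\prod_{i\in S}y_i,\tag{4}
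$$
where $A_S$ is a principal submatrix and the empty set contributes $1$. If $A\in\mathcal P_n$ and $s\ge0$, then $Y=\mu h(s)X(s)$ is positive and (4) is at least $1$.

Conversely, if $\det(-A_S)<0$, then (4) is negative for suitable $y_i>0$ that are large on $S$ and small elsewhere. Scaling this $Y$ toward zero gives a positive $Y$ at which (4) vanishes. Writing $Y=\mu X$ with $0<X\le I$ gives a root at $s=0$. ∎

Let $\mathcal N_n$ be the set of matrices whose graph has a negative product of weights along every simple directed cycle, including self-loops. Expanding each minor over permutations shows that $\mathcal N_n\subseteq\mathcal P_n$. For odd $n$, the ring of [7] is $\mu C_n\in\mathcal N_n$, where $\mu>0$ and $C_n:={\rm cyc}(-1,\dots,-1)$. The problem is to estimate
$$
\rho_{\rm osc}(n):=\sup_{A\in\mathcal P_n}\rho_*(A),\qquad
\rho_{\rm neg}(n):=\sup_{A\in\mathcal N_n}\rho_*(A).
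$$
Both are nondecreasing in $n$, since isolated agents can be added.

### 2.2 Preliminary analysis

The next lemma is the integrated form of Obrechkoff's inequality, due to Eremenko and Fryntov [4]. We include a short proof.

**Lemma 1.** *Let $A\in\mathcal P_n$, and let $\theta_i\in(-\pi,\pi]$ be the arguments of its nonzero eigenvalues. Then $\theta_i\ne0$, and*
$$
\sum_i(\alpha-|\theta_i|)_+\le\frac{n\alpha^2}{2\pi}\qquad(0<\alpha\le\pi).\tag{5}
$$

*Proof.* The polynomial $p(z)=\det(zI-A)$ has nonnegative coefficients. Hence $p(t)>0$ and $|p(te^{\pm j\alpha})|\le p(t)$ for $t>0$. Put
$$
\varphi(\theta):=2\sum_{k\ge1}\frac{\cos k\theta}{k^2}=\frac{(\pi-|\theta|)^2}2-\frac{\pi^2}6\qquad(|\theta|\le2\pi).
$$
For $\lambda\ne0$ with argument $\theta$, splitting the integral at $t=|\lambda|$ and expanding the logarithms gives
$$
\int_0^\infty\log\frac{|t-\lambda|}{|te^{\pm j\alpha}-\lambda|}\,\frac{dt}t=\varphi(\theta\mp\alpha)-\varphi(\theta).
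$$
Summing over the eigenvalues and both signs, we obtain
$$
0\le\sum_i\big[\varphi(\theta_i+\alpha)+\varphi(\theta_i-\alpha)-2\varphi(\theta_i)\big]=\sum_i\big[\alpha^2-2\pi(\alpha-|\theta_i|)_+\big].\qquad∎
$$

For a pair of eigenvalues in $\mathbb C_+$ with arguments $\pm\theta$, the choice $\alpha=2\theta$ gives Kellogg's bound $\theta\ge\pi/n$.

The small gain lower bounds in [7, 8, 9] are all at most
$$
\varrho_+:=\max_{\lambda}\frac1{\|g_\lambda\|_{L_\infty}}=\max_\lambda\frac{\Re\lambda-1}{|\lambda|},\qquad g_\lambda:=\frac{\lambda h}{1-\lambda h},
$$
where $\lambda$ runs over the eigenvalues of $A$ for which $g_\lambda$ is unstable. Hence $\varrho_+<\cos(\pi/n)$ for every unstable network in $\mathcal P_n$. For a strictly unstable ring with odd $n$, [7, Theorem 1] and [9, Theorem 2] give $\rho_*\ge\varrho_+$, that is,
$$
\rho_*(\mu C_n)\ge\cos(\pi/n)-1/\mu.\tag{6}
$$
The closed form printed for this value of $\varrho_+$ in [7, Proposition 2] is different and tends to $1$ as $\mu\to\infty$. Direct evaluation gives the right side of (6), and Theorem 1(b) below confirms that the limit is $\cos(\pi/n)$.

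## 3. Upper Bound for General Network Structure

This section constructs a homogeneous stabilizing perturbation with a norm bound that does not depend on the coupling strength.

### 3.1 Removal of one pair of eigenvalues

**Lemma 2.** *Let $a>0$, $0<\theta<\pi/2$, $b:=a\tan^2(\theta/2)$, and*
$$
\psi_0(z):=\frac{z(z+a)}{z+b}=z+\frac{(a-b)z}{z+b}.
$$

*(a) $\psi_0$ maps $\mathbb C_+$ into itself. If $\Im\lambda>0$, then $\psi_0(z)=\lambda$ has at most one solution in $\mathbb C_+$, and this solution satisfies $\arg z\ge\arg\lambda$.*

*(b) On $\mathbb C_+$, $\psi_0$ omits the values $ae^{j\phi}$ with $\theta\le|\phi|\le\pi$.*

*(c) If $z\in\mathbb C_+$ and $w/z\in D[1,\kappa]$ with $\kappa\ge1$, then $\psi_0(w)/z\in D[1,\kappa\cot^2(\theta/2)]$.*

*Proof.* (a) Since $a>b$, we have $0<\arg\psi_0(z)\le\arg z$ in the open first quadrant. Also, $\psi_0$ is positive on the positive axis and commutes with conjugation. This proves everything except uniqueness. The two roots of $z(z+a)-\lambda(z+b)$ have product $-\lambda b$, which lies in the lower half plane. They cannot both lie in the first quadrant.

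(b) The gain $|\psi_0(j\omega)|$ is strictly increasing for $\omega\ge0$, and $\psi_0(ja\tan(\theta/2))=ae^{j\theta}$. Hence the quadratic $z(z+a)-ae^{j\phi}(z+b)$ has a root on the imaginary axis only when $e^{j\phi}=e^{\pm j\theta}$. It is Hurwitz for $\phi=\pm\pi$, and the claim follows from continuity of the roots.

(c) We have
$$
\frac{\psi_0(w)}z=\frac wz+\frac{a-b}{z+bz/w}.
$$
Since $z/w\in D[1/\kappa,1]$, the last denominator has real part at least $b/\kappa$. The last term thus lies in $D[0,\kappa(a-b)/b]$, and the sum lies in $D[1,\kappa a/b]$. ∎

### 3.2 Upper bound on robust instability radius

**Theorem 1.** *(a) If $A\in\mathbb R^{n\times n}$ has no positive real eigenvalue, then*
$$
\frac{1+\rho_h(A)}{1-\rho_h(A)}\le\prod_\lambda\cot\frac{|\arg\lambda|}2,\tag{7}
$$
*where $\lambda$ runs over the distinct eigenvalues of $A$ in $\mathbb C_+$.*

*(b) For odd $n\ge3$ and every $\mu>0$, $\rho_h(\mu C_n)\le\cos(\pi/n)$.*

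*(c) For every $A\in\mathcal P_n$, $\rho_*(A)\le\rho_h(A)\le1-1.8^{-n}$.*

*Proof.* (a) For a finite set $Z\subset\mathbb C_+\setminus\mathbb R$ that is closed under conjugation, let $\kappa_Z:=\prod_{\lambda\in Z}\cot(|\arg\lambda|/2)$. We claim that there is a real rational function $\psi$ such that
$$
\psi(z)\in\mathbb C_+\setminus Z,\qquad\psi(z)/z\in D[1,\kappa_Z]\qquad(z\in\mathbb C_+).
$$
If $Z$ is empty, take $\psi(z)=z$. Otherwise choose $ae^{j\theta}\in Z$ with $\theta>0$, form $\psi_0$, and put $Z':=\psi_0^{-1}(Z)\cap\mathbb C_+$. By Lemma 2(a) and (b), $Z'$ is a set of the same kind with fewer points, and $\kappa_{Z'}\cot^2(\theta/2)\le\kappa_Z$. Induction gives a function $\psi_1$ for $Z'$. By Lemma 2(c), $\psi:=\psi_0\circ\psi_1$ has the claimed properties.

Let $\kappa$ be the right side of (7), and put $r:=(\kappa-1)/(\kappa+1)$. Apply the claim to the set of numbers $(1+r)\lambda$, where $\lambda$ is an eigenvalue in $\mathbb C_+$, and define
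$$
1+\delta(s):=(1+r)\frac{s+1}{\psi(s+1)}.\tag{8}
$$
For $\Re s>-1$, this function takes values in $D[(1+r)/\kappa,1+r]=D[1-r,1+r]$. Hence $\delta\in\mathbf{RH}_\infty$ and $\|\delta\|_{H_\infty}\le r$. With $\Delta=\delta I$, the left side of (2) is the product of the factors $1-(1+r)\lambda/\psi(s+1)$ over all eigenvalues. None of them vanishes for $\Re s\ge0$.

(b) All eigenvalues of $\mu C_n$ have modulus $\mu$ and satisfy $|\arg\lambda|\ge\pi/n$. By Lemma 2(b), we can use (8) with $\psi=\psi_0$, $\theta=\pi/n$, $\kappa=\cot^2(\theta/2)$ and $a=(1+r)\mu$. Then $r=\cos(\pi/n)$.

(c) For $0<\theta<\pi/2$, Taylor's formula at $\pi/2$ reads
$$
\log\cot\frac\theta2=\Big(\frac\pi2-\theta\Big)+\int_0^{\pi/2}(\alpha-\theta)_+\frac{\cos\alpha}{\sin^2\alpha}\,d\alpha.
$$
We sum this over the eigenvalues in $\mathbb C_+$, use (5), and integrate by parts:
$$
\log\kappa\le\frac{n\pi}8+\frac n{2\pi}\int_0^{\pi/2}\frac{\alpha^2\cos\alpha}{\sin^2\alpha}\,d\alpha=\frac n\pi\int_0^{\pi/2}\frac{\alpha\,d\alpha}{\sin\alpha}.
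$$
The last integral is twice Catalan's constant, so $\log\kappa<0.584\,n<n\log1.8$. Finally, $1-\rho_h\ge1/\kappa$ by (7). ∎

## 4. Cyclic Network with Cauchy Coupling

This section shows that the exponential order in Theorem 1(c) is attained, even against heterogeneous perturbations.

### 4.1 Construction

Let $d\ge3$ be odd and let $m\ge1$. We replace each agent of a ring of length $d$ by a group of $m$ agents. Every agent of a group represses every agent of the group that it drives. Specifically, let $n=dm$ and
$$
A:=\mu\,C_d\otimes B,\qquad B:=\Big[\frac1{1-\xi_i\xi_{i'}}\Big]_{i,i'=1}^m,\qquad\xi_i:=\frac19\cos\frac{(2i-1)\pi}{2m}.\tag{9}
$$
Let $X_l$ be the diagonal block of $X$ for group $l$. By (1), equation (2) becomes
$$
\det(I+M(s))=0,\qquad M(s):=(\mu h(s))^d\,X_1(s)B\cdots X_d(s)B.\tag{10}
$$
We call the eigenvalues of $M(s)$ the *loop gains*.

**Lemma 3.** *All minors of $B$ are positive, and $A\in\mathcal P_n$ for every $\mu>0$. The smallest and largest eigenvalues of $B$ satisfy*
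$$
\sigma_-\ge\tfrac{80}{81}\,m\,324^{1-m},\qquad\sigma_+\le\tfrac{81}{80}\,m.\tag{11}
$$

*Proof.* The nodes $\xi_i$ are strictly decreasing, so the minors are positive by Cauchy's formula
$$
\det\Big[\frac1{1-x_ay_b}\Big]=\frac{\prod_{a<b}(x_a-x_b)(y_a-y_b)}{\prod_{a,b}(1-x_ay_b)}.
$$
By the Cauchy–Binet formula, $\det(I-YA)=\det(I+\mu^dY_1B\cdots Y_dB)$ has nonnegative coefficients as a polynomial in the diagonal entries of $Y$. Thus $A\in\mathcal P_n$ by (4).

The matrix $B$ is positive definite, and $\sigma_+\le{\rm tr}\,B\le81m/80$. Cauchy's formula also gives
$$
(B^{-1})_{ii}=\frac{\prod_{i'}(1-\xi_i\xi_{i'})^2}{(1-\xi_i^2)\prod_{i'\ne i}(\xi_i-\xi_{i'})^2}.
$$
The numerator is at most $1$ by the arithmetic-geometric mean inequality, because $\sum_{i'}\xi_{i'}=0$. The derivative of the $m$th Chebyshev polynomial has modulus at least $m$ at its zeros, so $\prod_{i'\ne i}|\xi_i-\xi_{i'}|\ge m\,18^{1-m}$. The bound on $\sigma_-$ now follows from $1/\sigma_-\le{\rm tr}\,B^{-1}$. ∎

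### 4.2 Separation of the loop gains

The singular values of a single diagonally scaled Cauchy matrix decay geometrically [1]. We need a corresponding statement for the eigenvalues of a product with complex scalings, uniformly in $m$ and in the moduli of the scalings. The proof splits each factor by a rational function, as in [1]. The splittings are aligned by coupled orthogonality conditions of the kind known from Nikishin systems [5].

**Lemma 4.** *Let $X_1,\dots,X_d$ be constant diagonal matrices whose diagonal entries are nonzero and have arguments in $[-\pi/3,\pi/3]$. Then the eigenvalues $\zeta_1,\dots,\zeta_m$ of $X_1B\cdots X_dB$, ordered by decreasing modulus, are nonzero and satisfy*
$$
|\zeta_k|\ge12^d\,|\zeta_{k+1}|\qquad(1\le k<m).
$$

*Proof.* The product is invertible, so its eigenvalues are nonzero. Fix $k$ with $1\le k<m$. For $p(x)=\prod_{a=1}^k(x-z_a)$ with all $z_a\in[-1/9,1/9]$, write
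$$
\tilde p(x):=x^kp(1/x)=\prod_{a=1}^k(1-z_ax).
$$
This polynomial is positive at the nodes and has no zero in the closed unit disc.

*Step 1: Choice of coordinates.* Given such polynomials $p_1,\dots,p_d$, define
$$
T_l:={\rm diag}\big(\tilde p_l(\xi_i)\big),\qquad W_l={\rm diag}(w_{l,i}):=|X_l|\,T_{l-1}^{-1}T_{l+1}^{-1},
$$
and let $\langle f,g\rangle_l:=\sum_iw_{l,i}f(\xi_i)g(\xi_i)$, with norm $\|\cdot\|_l$ on real polynomials of degree less than $m$. The monic orthogonal polynomial of degree $k$ for this form has all its zeros in $[-1/9,1/9]$, and they depend continuously on the weights.

Replacing each $p_l$ by this orthogonal polynomial therefore defines a continuous self-map of the compact convex set of $d$-tuples of ordered zero lists. By Brouwer's theorem, we can choose the $p_l$ so that
$$
\langle p_l,f\rangle_l=0\qquad\text{for all }l\text{ and all }f\text{ with }\deg f<k.\tag{12}
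$$
Put $c_l:=\|p_l\|_l>0$, $E_l:=X_l|X_l|^{-1}$ and
$$
F_l:=\frac{W_l^{1/2}\,T_{l+1}\,B\,T_l\,W_{l+1}^{1/2}}{c_lc_{l+1}}.
$$
Since $T_{l-1}W_lE_lT_{l+1}=X_l$, the product $E_1F_1\cdots E_dF_d$ is similar to a positive multiple of $X_1B\cdots X_dB$.

*Step 2: Splitting of each factor.* Write
$$
\frac{\tilde p_{l+1}(x)\tilde p_l(y)}{1-xy}=\beta_l(x,y)+\frac{p_l(x)p_{l+1}(y)}{1-xy}.\tag{13}
$$
The two numerators agree when $xy=1$. Hence $\beta_l$ is a polynomial of degree less than $k$ in each variable. Let $F_l=L_l+R_l$ be the decomposition corresponding to the two terms on the right of (13), and let
$$
U_l:=\big\{W_l^{1/2}(f(\xi_i))_{i=1}^m:\ \deg f<k\big\}\subset\mathbb C^m.
$$
Then $\dim U_l=k$, the range of $L_l$ lies in $U_l$, and $L_l$ vanishes on $U_{l+1}^\perp$.

With the unit vectors $e_l:=W_l^{1/2}(p_l(\xi_i))_i/c_l$ and $\Xi:={\rm diag}(\xi_i)$, we have $R_l=\sum_{a\ge0}(\Xi^ae_l)(\Xi^ae_{l+1})^{\sf T}$. Therefore
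$$
\|R_l\|\le81/80.\tag{14}
$$

*Step 3: A bound on the unit circle.* We show that, for real $f$ with $\deg f<k$,
$$
\Big|\frac{f(z)}{p_l(z)}\Big|\le\frac{\|f\|_l}{8c_l}\qquad(|z|=1).\tag{15}
$$
Apply (12) to the polynomial $x\mapsto[f(x)p_l(z)-f(z)p_l(x)]/(z-x)$. With $\chi_i:=1/(1-\xi_i/z)$, this gives
$$
f(z)\sum_iw_{l,i}\,p_l(\xi_i)^2\chi_i=p_l(z)\sum_iw_{l,i}\,f(\xi_i)p_l(\xi_i)\chi_i.
$$
Each $\chi_i$ lies in $D[9/10,9/8]$, a disc of radius $9/80$. The sum on the left thus has real part at least $9c_l^2/10$. By (12), we may subtract the center of the disc from each $\chi_i$ in the sum on the right. That sum therefore has modulus at most $9c_l\|f\|_l/80$, which proves (15).

*Step 4: Lower bound for $L_l$.* Let $g$ be real with $\deg g<k$, and let $|y|<1$. By (13),
$$
\frac1{2\pi j}\oint_{|z|=1}\frac{\beta_l(1/z,y)}{p_l(1/z)}\frac{g(z)}{p_{l+1}(z)}\frac{dz}z
=\frac1{2\pi j}\oint_{|z|=1}\Big[\frac{\tilde p_l(y)}{\tilde p_l(z)}-\frac{p_{l+1}(y)}{p_{l+1}(z)}\Big]\frac{g(z)\,dz}{z-y}=g(y).
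$$
Indeed, the first term in the bracket contributes $g(y)$ by Cauchy's integral formula. The second contributes zero, because its integrand is holomorphic for $|z|\ge1$ and is $O(z^{-2})$ at infinity.

Set $y=\xi_i$, multiply by $w_{l+1,i}\,g(\xi_i)$, and sum over $i$. With $f(x):=\langle\beta_l(x,\cdot),g\rangle_{l+1}$, we obtain from (15)
$$
\|g\|_{l+1}^2=\frac1{2\pi j}\oint_{|z|=1}\frac{f(1/z)}{p_l(1/z)}\frac{g(z)}{p_{l+1}(z)}\frac{dz}z\le\frac{\|f\|_l\,\|g\|_{l+1}}{64\,c_lc_{l+1}}.
$$
The real matrix $L_l$ maps $W_{l+1}^{1/2}(g(\xi_i))_i$ to $W_l^{1/2}(f(\xi_i))_i/(c_lc_{l+1})$. Hence
$$
\|L_lv\|\ge64\|v\|\qquad(v\in U_{l+1}).\tag{16}
$$

*Step 5: An annulus without eigenvalues.* Let $L:={\rm cyc}(L_1,\dots,L_d)$, $R:={\rm cyc}(R_1,\dots,R_d)$ and $E:={\rm diag}(E_1,\dots,E_d)$. Let $P$ be the orthogonal projection onto $U_1\oplus\dots\oplus U_d$, so that $L=PLP$.

Suppose that $E(L+R)v=zv$ with $\|v\|=1$ and $z\ne0$. Then $v':=E^*v$ is a unit vector, and $Lv=zv'-Rv$. By (14) and (16),
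$$
\|Pv\|\le\frac{|z|+81/80}{64},\qquad\|(I-P)v'\|\le\frac{81/80}{|z|}.
$$
The diagonal entries of $E$ have real part at least $1/2$. Therefore
$$
\frac12\le\Re(v^*v')\le\|Pv\|+\|(I-P)v'\|\le\frac{|z|+81/80}{64}+\frac{81/80}{|z|}.
$$
The right side is convex in $|z|$ and is less than $0.49$ at $|z|=7/3$ and at $|z|=28$. Thus $E(L+R)$ has no eigenvalue with $7/3\le|z|\le28$.

The same argument applies when $R$ and the arguments of the entries of $E$ are multiplied by a parameter in $[0,1]$. At parameter zero the matrix is $L$, which has $kd$ eigenvalues of modulus at least $64$ and all others zero. By continuity, $E(L+R)$ has exactly $kd$ eigenvalues of modulus greater than $28$.

By (1), the product $E_1F_1\cdots E_dF_d$ has $k$ eigenvalues of modulus greater than $28^d$ and $m-k$ of modulus less than $(7/3)^d$. The ratio of these two numbers is $12^d$. ∎

### 4.3 Lower bound on robust instability radius

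We use the sharp form of Landau's theorem [11, 12]: if $f$ is holomorphic in the unit disc and omits $0$ and $1$, then
$$
|f'(0)|\le2|f(0)|\big(\big|\log|f(0)|\big|+c_0\big),\qquad c_0=4.3768\ldots\tag{17}
$$
The next theorem also covers irrational perturbations, which will be needed in Section 5.2.

**Theorem 2.** *Let $A$ be given by (9) with*
$$
\mu\ge\frac{(324\gamma)^m}m,\qquad\gamma:=\frac{d^{4/3}}{1750}.
$$
*Let $\Delta$ be diagonal, holomorphic in $\mathbb C_+$, real on the positive axis, and bounded in norm by $r<1$. If (2) has no root in $\mathbb C_+$, then $1-r\le\gamma^{-m}/6$. In particular,*
$$
\rho_*(A)\ge1-\gamma^{-m}/6.\tag{18}
$$

*Proof.* Each $1+\delta_i$ maps $\mathbb C_+$ into itself and the positive axis into itself. By the Schwarz–Pick lemma, it does not increase the hyperbolic distance to that axis. This means $|\arg(1+\delta_i(s))|\le|\arg s|$.

Lemma 4 therefore applies at every point of the sector $|\arg s|<\pi/3$. The loop gains $\zeta_1(s),\dots,\zeta_m(s)$, ordered by modulus, have distinct moduli there and are thus holomorphic functions on the sector. They omit $0$, and by (10) they omit $-1$.

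Put $u_k(t):=\log|\zeta_k(e^t)|$ for $t\in\mathbb R$, and $H:=(d/2)\log12$. Lemma 4 gives
$$
u_k(t)-u_{k+1}(t)\ge2H.\tag{19}
$$
Applying (17) to $f(z)=-\zeta_k\big(e^t[(1+z)/(1-z)]^{2/3}\big)$ gives
$$
|u_k'(t)|\le\tfrac32\big(|u_k(t)|+c_0\big).\tag{20}
$$

Define $s_\pm$ by
$$
s_-+1=(1-r)\mu\sigma_-/\sqrt{12},\qquad s_++1=\sqrt{12}\,(1+r)\mu\sigma_+.
$$
By (11), $\mu\sigma_-\ge320\gamma^m$. If $s_-<1$, then $1-r<7/(\mu\sigma_-)<\gamma^{-m}/6$, and we are done. So assume $s_-\ge1$.

For real $s>0$, the singular values of the factors of $M(s)$ give
$$
\Big(\frac{(1-r)\mu\sigma_-}{s+1}\Big)^d\le|\zeta_k(s)|\le\Big(\frac{(1+r)\mu\sigma_+}{s+1}\Big)^d.
$$
Hence $u_k(t)\ge H$ for $t\le\log s_-$, and $u_k(t)\le-H$ for $t\ge\log s_+$. In particular, $u_k$ has a zero $t_k$. By (20) and Gronwall's inequality, $|u_k|<H$ on the interval
$$
J_k:=(t_k-\eta,\,t_k+\eta),\qquad\eta:=\tfrac23\log(1+H/c_0).
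$$
These $m$ intervals lie in $(\log s_-,\log s_+)$, and by (19) they are disjoint. Moreover, $e^{2\eta}\ge(0.2836\,d)^{4/3}\ge324\gamma$. Using $s_-\ge1$ and (11), we conclude that
$$
(324\gamma)^m\le\frac{s_+}{s_-}\le2\,\frac{s_++1}{s_-+1}=24\,\frac{1+r}{1-r}\,\frac{\sigma_+}{\sigma_-}\le\frac{48}{1-r}\Big(\frac{81}{80}\Big)^2324^{m-1}.
$$
Since $48(81/80)^2/324<1/6$, the theorem follows. ∎

The matrix (9) is normal. Diagonalizing $B$ shows that it is orthogonally similar to a union of $m$ disjoint rings of length $d$. By Theorem 1(b), that union has RIR at most $\cos(\pi/d)$ for every $m$, since each ring can be perturbed separately. In contrast, the bound (18) tends to $1$ as $m\to\infty$ whenever $\gamma>1$. The additional robustness therefore cannot be read off from the eigenvalues of $A$.

## 5. Largest RIR Analysis

### 5.1 Purely oscillatory networks

**Theorem 3.** *For every $n\ge729$,*
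$$
1.8^{-n}\le1-\rho_{\rm osc}(n)\le e^{-n/552}.
$$
*For rings with odd $n\ge3$, on the other hand, $\sup_{\mu>0}\rho_*(\mu C_n)=\cos(\pi/n)$.*

*Proof.* The first inequality is Theorem 1(c). For the second, take $d=729$ and $m=\lfloor n/729\rfloor$ in Theorem 2, and add $n-dm$ isolated agents. Then $\gamma=6561/1750<6$ and $\log\gamma>1.321$. Hence
$$
\gamma^{-m}/6\le\gamma^{-(m+1)}\le\gamma^{-n/729}\le e^{-n/552}.
$$
The statement on rings follows from (6) and Theorem 1(b). ∎

The construction needs large coupling gains, but so does any network with a comparable RIR: (3) gives $\|A\|\ge(1-\rho_*)^{-1}$ whenever $\rho_*>0$. The networks (9) come arbitrarily close to this exponent. Given $\epsilon>0$, fix $d$ so large that $\gamma^\epsilon\ge324$, and take $\mu=(324\gamma)^m/m$. Then (11) and (18) give, for every $m$,
$$
\|A\|=\mu\sigma_+\le\tfrac{81}{80}\,\gamma^{(1+\epsilon)m}\le\big(1-\rho_*(A)\big)^{-1-\epsilon}.
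$$

### 5.2 Networks with only negative loops

For $m\ge2$, the network (9) has positive cycles, for example those that go twice around the ring. We now remove them by inserting relay agents. The relays have the same dynamics and the same uncertainty as all other agents.

We use the following factorization theorem [6]: for $m\ge2$, an $m\times m$ matrix whose minors are all positive is a product of $2m-2$ nonnegative matrices, each lower or upper bidiagonal. (The diagonal factor in [6] is absorbed into one of them.)

**Theorem 4.** *For every $n\ge729$,*
$$
1.8^{-n}\le1-\rho_{\rm neg}(n)\le e^{-\sqrt n/29}.
$$

*Proof.* The first inequality holds because $\mathcal N_n\subseteq\mathcal P_n$. For the second, let $d=729$ and $m:=\max\{1,\lfloor\sqrt{n/1458}\rfloor\}$, and take $\gamma$ and $\mu$ as in Theorem 2. As in the previous proof,
$$
\gamma^{-m}/6\le\gamma^{-\sqrt{n/1458}}\le e^{-\sqrt n/29}.
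$$
It thus suffices to show $\rho_{\rm neg}(n)\ge1-\gamma^{-m}/6$. If $m=1$, the network (9) is a ring and Theorem 2 applies directly. Let $m\ge2$.

*The network.* By Lemma 3, we can write $B=B_1\cdots B_{2m-2}$ with nonnegative bidiagonal factors. Between each two consecutive groups, insert $2m-3$ layers of $m$ relays. In the direction of the signal, connect the layers by the matrices
$$
NB_{2m-2},\ \dots,\ NB_2,\ -\mu B_1,
$$
where $N>0$. Give each relay a self-loop of weight $-N$. The resulting network $A_N$ has $2dm(m-1)\le n$ agents.

*Signs of the cycles.* The self-loops are negative. Consider any other simple cycle. Two vertex-disjoint edges of a bidiagonal connection preserve the order of the agents. Hence the first return map of the cycle to a fixed group is an order-preserving permutation of the agents visited there, which must be the identity. The cycle therefore goes around the ring exactly once. It has exactly $d$ negative edges, and $d$ is odd, so it is negative.

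*The radius.* Suppose that, for some $r<1-\gamma^{-m}/6$ and a sequence $N\to\infty$, each $A_N$ is stabilized by a perturbation of norm at most $r$. With its self-loop closed and the input factor $N$ included, a relay has the transfer function
$$
\Big(1+\frac{s+1}{N(1+\delta_i(s))}\Big)^{-1}.
$$
This tends to $1$ locally uniformly in $\mathbb C_+$, because $|1+\delta_i|\ge1-r$. On any compact subset and for large $N$, equation (2) is thus equivalent to $\det(I+M_N(s))=0$. Here $M_N$ is the product in (10) with the diagonal matrices of relay transfer functions inserted between the factors of $B$.

By Montel's theorem, the perturbations of the original $dm$ agents converge locally uniformly along a subsequence. Their limit is holomorphic, real on the positive axis, and bounded by $r$. Along this subsequence, $\det(I+M_N)$ converges locally uniformly to the function $\det(I+M)$ of (10) for the limit perturbation.

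The latter function tends to $1$ as $s\to+\infty$, so it is not identically zero. By Hurwitz's theorem it has no zero in $\mathbb C_+$, which contradicts Theorem 2. Hence $\liminf_{N\to\infty}\rho_*(A_N)\ge1-\gamma^{-m}/6$. ∎

## 6. Conclusion

This paper examined how far the RIR of a ring of first order agents can be improved by changing the interconnection. Over purely oscillatory networks of $n$ agents, the supremum of the RIR is $1-e^{-\Theta(n)}$, compared with $1-\Theta(n^{-2})$ for the ring. The improvement remains superpolynomial when every feedback loop must be negative. The lower bound comes from the interaction of many modes and is not detected by the small gain bounds. All results concern instability of the linear network, and no claim is made about periodic solutions of a nonlinear model.

Questions left open include (i) the best constant in the exponent of Theorem 3, (ii) the correct order of $-\log(1-\rho_{\rm neg}(n))$, which Theorem 4 places between $\sqrt n$ and $n$, and (iii) the smallest number of agents for which the ring is not optimal.

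## References

[1] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 1227–1248, 2017.

[2] V. Blondel, M. Gevers, R. Mortini, and R. Rupp, "Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice," *SIAM J. Control Optim.*, vol. 32, pp. 572–590, 1994.

[3] M. B. Elowitz and S. Leibler, "A synthetic oscillatory network of transcriptional regulators," *Nature*, vol. 403, pp. 335–338, 2000.

[4] A. Eremenko and A. Fryntov, "Remarks on the Obrechkoff inequality," *Proc. Amer. Math. Soc.*, vol. 144, pp. 703–707, 2016.

[5] U. Fidalgo Prieto and G. López Lagomasino, "Nikishin systems are perfect," *Constr. Approx.*, vol. 34, pp. 297–356, 2011.

[6] M. Gasca and J. M. Peña, "On factorizations of totally positive matrices," in *Total Positivity and Its Applications*, Kluwer, pp. 109–130, 1996.

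[7] S. Hara, T. Iwasaki, and Y. Hori, "Robust instability radius for multi-agent dynamical systems with cyclic structure," arXiv 2101.11452, 2021.

[8] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Robust instability radius for networked dynamical systems: upper and lower bounds," arXiv 2608.18561, 2026.

[9] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv 2608.18553, 2026.

[10] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization: phase change rate maximization," *IEEE Trans. on Automatic Control*, vol. 69, 2024.

[11] J. A. Hempel, "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *J. London Math. Soc. (2)*, vol. 20, pp. 435–445, 1979.

[12] J. A. Jenkins, "On explicit bounds in Landau's theorem II," *Canad. J. Math.*, vol. 33, pp. 559–562, 1981.

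[13] R. B. Kellogg, "On complex eigenvalues of M and P matrices," *Numer. Math.*, vol. 19, pp. 170–175, 1972.

[14] C. Soulé, "Graphic requirements for multistationarity," *ComPlexUs*, vol. 1, pp. 123–133, 2003.
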